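\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\bot}
\newcommand{\T}{\top}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\AL}{\mathcal{A}}
\newcommand{\AG}{\widehat{G}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\alias}{\operatorname{alias}}
\newcommand{\Expl}{\mathit{Expl}_{\oplus}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Simulating Parity Reasoning beyond Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gauss-Jordan elimination propagates parity (xor) constraints completely, whereas SAT solvers are built around unit propagation. Laitinen, Junttila and Niemel\"a showed that polynomially many additional xor-constraints close this gap on instances of bounded treewidth. This paper extends the simulation to instances whose constraint graph, augmented with a vertex adjacent to the variables that do not occur exactly twice, excludes a fixed apex graph as a minor. Among minor-closed classes of augmented graphs, this is the exact limit of polynomial-size simulation, even if arbitrary clauses may be added. When only xor-constraints are added, the same limit holds for Tseitin formulas, and the factor $4^k$ in the known size bound for treewidth $k$ is necessary. We also remove the limit of three occurrences per variable from the simulation by parity explanations.
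\end{abstract}

\section{Introduction}

Parity (xor) constraints arise in many applications of propositional satisfiability (SAT), and their clausal form can be exponentially hard for resolution~\cite{Urq}. Some solvers therefore run Gauss-Jordan elimination next to the clause learning search~\cite{SNC,HJ}. An alternative is to add redundant constraints in advance, so that unit propagation alone finds every implied literal. The question is then for which instances a polynomial number of them suffices.

Laitinen, Junttila and Niemel\"a~\cite{LJN} call such a set of xor-constraints a GE-simulation formula. They construct one of exponential size for every instance. Given a tree decomposition of the primal graph with $n$ bags and width $k$, they need only $O(n4^k)$ xor-constraints, plus one for each original constraint~\cite[Thms.~4 and~7]{LJN}. Polynomial size also suffices when equivalence reasoning is complete for the instance~\cite{CP}. Gwynne and Kullmann~\cite{GK} gave an encoding that is exponential only in the number of constraints. Using monotone circuit lower bounds~\cite{BGW,BKNW}, they also ruled out polynomial-size arc-consistent encodings in conjunctive normal form (CNF) for general instances. Further encodings can be obtained through decomposable negation normal form~\cite{KS}, but this form is already exponentially large for satisfiable Tseitin formulas on grids~\cite{dCM}.

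In this paper, we show that polynomial-size simulation reaches well beyond bounded treewidth, and we determine where it ends for minor-closed classes. Add to the constraint graph one vertex adjacent to all variables that do not occur exactly twice. Our main result is a polynomial-time translation for instances in which this augmented graph excludes a fixed \emph{apex} graph as a minor, that is, a graph that becomes planar when one vertex is deleted. Bounded treewidth corresponds to excluding a planar graph. The larger class contains, for example, the Tseitin formulas of all graphs on a fixed surface. The degree of the polynomial depends on the excluded graph. The proof combines the alias variables of~\cite{LJN} with the classical description of flows by face potentials, the structure theorem of Robertson and Seymour~\cite{RS} in the form of Dvo\v{r}\'ak and Thomas~\cite{DT}, and a treewidth bound of Eppstein~\cite{Epp}.

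The condition cannot be relaxed. If a minor-closed class contains all apex graphs, then the instances with augmented graph in the class have no polynomial-size arc-consistent CNF encodings; this is a short consequence of~\cite{GK}. For GE-simulation formulas we prove more: they are exponentially large already for the Tseitin formula of a grid with one additional vertex. This gives dichotomies for Tseitin formulas and for regular matroids, similar in form to the one for counting perfect matchings in~\cite{TW}. The same counting method shows that the factor $4^k$ in the size of the formulas of~\cite{LJN} is necessary.

We also revisit a second simulation from~\cite{LJN}. There, parity explanations of nondeterministic unit propagation derivations are shown to produce all prime implicates, provided that no variable occurs more than three times. We remove this restriction. If explanations are learned and the branching order is chosen suitably, even greedy propagation suffices. Beame and Sun~\cite{BS} simulate a stronger proof system by clause learning, but their solver performs linear algebra during propagation and branches on parities.

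All proofs are collected in the appendix.

\section{Preliminaries}

\paragraph{Xor-constraints.}
An xor-constraint has the form $x_1\oplus\dots\oplus x_k\equiv p$ with distinct variables and $p\in\{\F,\T\}$. We identify unary constraints with literals and write $D+E$ for the sum of two constraints modulo two. The \emph{size} $\size{\phi}$ of a conjunction $\phi$ of xor-constraints is its number of constraints plus its number of variable occurrences. By linear algebra, $\phi$ is unsatisfiable exactly when some of its constraints sum to $\F\equiv\T$. Otherwise it implies exactly the sums of its constraints. A \emph{prime implicate} of a satisfiable $\phi$ is an implied xor-constraint whose variable set is non-empty and minimal with this property.

\paragraph{Unit propagation.}
From a literal on $x$ and a constraint containing $x$, unit propagation derives their sum. A \emph{UP-derivation} is a directed acyclic graph of such steps. Each vertex $v$ is labeled with a constraint $L(v)$, and the inputs are constraints of $\phi$ or assumed literals. A \emph{conflict} is a vertex labeled $\F\equiv\T$.

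A conjunction $\psi$ of xor-constraints, possibly with new variables, is a \emph{GE-simulation formula} for $\phi$ if the models of $\phi\wedge\psi$ project onto exactly those of $\phi$ and, for every set $\alpha$ of literals over $\vars(\phi)$, unit propagation on $\phi\wedge\psi\wedge\alpha$ derives
(i)~every literal implied by $\phi\wedge\alpha$ if $\phi\wedge\alpha$ is satisfiable, and
(ii)~a conflict otherwise.
This is the notion of~\cite{LJN}, with the case of contradictory assumptions spelled out. An \emph{arc-consistent CNF encoding} of $\phi$ is a CNF formula with the properties required here of $\phi\wedge\psi$.

\paragraph{Graphs.}
The \emph{constraint graph} of $\phi$ joins each constraint to its variables. The \emph{primal graph} joins variables that share a constraint. A \emph{Tseitin formula} of a graph has a variable for each edge and, for each vertex, an xor-constraint of arbitrary parity on the incident edges. A \emph{minor} of a graph is obtained by deleting vertices and edges and contracting edges. For a vertex set $U$, the set of edges with exactly one end in $U$ is $\delta(U)$. For an edge set $F$, the set of vertices incident with edges both in and outside $F$ is $\partial F$.

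\section{Simulating Gauss-Jordan Elimination with Alias Variables}

An unsatisfiable conjunction has the GE-simulation formula $\F\equiv\T$, so let $\phi$ be satisfiable. The subsets of $\vars(\phi)$ form a vector space over $\GF$ under symmetric difference $\sd$. A \emph{zero set} is the variable set of a sum of constraints of $\phi$; equivalently, it has the same parity in all models. Let $\VV_\phi$ be the quotient by the zero sets, and write $[T]$ and $[x]$ for the vectors of a set $T$ and a variable $x$.

A \emph{layout} of a finite set is a tree of maximum degree at most three with the elements placed on distinct leaves; other leaves are empty. Removing an edge of the tree splits the set into two \emph{displayed} subsets. We call $\AL\subseteq\VV_\phi$ \emph{sufficient} if it contains $0$ and every $[x]$, and every zero set has a layout whose displayed sets all have their vectors in $\AL$. It is enough to check the minimal non-empty zero sets, because any zero set is a disjoint union of these and their layouts can be joined by new edges.

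Fix a model $\sigma$ of $\phi$. The translation $\alias(\AL)$ has a new variable $y_a$ for each $a\in\AL$ and consists of
\begin{itemize}
\item[A1:] $y_0\equiv\F$;
\item[A2:] $x\oplus y_{[x]}\equiv\sigma(x)$ for each $x\in\vars(\phi)$;
\item[A3:] $y_a\oplus y_b\oplus y_{a+b}\equiv\F$ for all distinct non-zero $a,b\in\AL$ with $a+b\in\AL$.
\end{itemize}
This is the propagation table of~\cite{LJN}, with aliases for selected vectors in place of all subsets of a bag.

\begin{lemma}\label{lem:alias}
If $\phi$ is satisfiable and $\AL$ is sufficient, then $\alias(\AL)$ is a GE-simulation formula for $\phi$ of size $O(|\AL|^2+\size{\phi})$. Its clausal form is an arc-consistent CNF encoding of $\phi$.
\end{lemma}

\begin{example}\label{ex:cycles}
Suppose that the variables are the edges of a graph with $n$ vertices and that the minimal non-empty zero sets are its cycles. A cycle has a layout displaying only paths, and the vector of a path depends only on its ends. Thus $O(n^2)$ vectors are sufficient. By planar duality, this covers the satisfiable Tseitin formulas of planar graphs, with one alias for each pair of faces.
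\end{example}

In this example, the layout depends on the zero set, and this freedom is what takes us beyond treewidth. If only the treewidth is known, the exponential factor in~\cite[Thm.~7]{LJN} cannot be reduced:

\begin{theorem}\label{thm:four}
For every $k\ge1$ there is a satisfiable conjunction of size $O(k^2)$ whose primal graph has treewidth at most $k+1$, such that its GE-simulation formulas have size $\Omega(4^k)$ as $k\to\infty$.
\end{theorem}

\section{Connection to Graph Minors}

The \emph{augmented graph} $\AG(\phi)$ is the constraint graph together with a new vertex $z$, adjacent to each variable whose number of occurrences is different from two.

\begin{theorem}\label{thm:main}
For every apex graph $H$ there is a constant $c$ with the following property. If $\AG(\phi)$ has no $H$ minor, then $\phi$ has a GE-simulation formula and an arc-consistent CNF encoding of size $O(\size{\phi}^c)$, both computable in polynomial time. If the hypothesis holds only after $q$ variables are erased from all constraints, then both exist with size $O(4^q\size{\phi}^c)$.
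\end{theorem}

\begin{example}
If the primal graph has treewidth $k$, then $\AG(\phi)$ has treewidth at most $k+2$ and excludes a grid. Hence all families of bounded treewidth are covered. So are all instances with a planar constraint graph in which the variables not occurring exactly twice lie on a bounded number of faces. In that case $\AG(\phi)$ has bounded genus and excludes the apex graph $K_{3,t}$ for some $t$.
\end{example}

To prove the theorem, we regard the vectors $[x]$ as a flow on $\AG(\phi)$. A sum of constraints then corresponds to a cut. On the surface parts of the graph, the cut runs along curves, and face potentials summarize any segment of a curve as in Example~\ref{ex:cycles}. The curves interact only near the vortices and near $z$. Their interactions therefore form a graph of bounded treewidth, which supplies the layout.

Adding one vertex to a planar graph can destroy the simulation. Let the \emph{apex grid} $H_n$ be the $n\times n$ grid together with a vertex adjacent to all grid vertices.

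\begin{theorem}\label{thm:grid}
Every GE-simulation formula for a satisfiable Tseitin formula of $H_n$ has size $2^{\Omega(n)}$.
\end{theorem}

We can now characterize the minor-closed classes that admit a polynomial simulation.

\begin{theorem}\label{thm:dich}
For a minor-closed class $\mathcal G$ of graphs, the following are equivalent:
\begin{itemize}
\item[(a)] some apex graph is not in $\mathcal G$;
\item[(b)] the conjunctions $\phi$ with $\AG(\phi)\in\mathcal G$ have GE-simulation formulas of polynomial size;
\item[(c)] these conjunctions have arc-consistent CNF encodings of polynomial size;
\item[(d)] the Tseitin formulas of the graphs in $\mathcal G$ have GE-simulation formulas of polynomial size.
\end{itemize}
\end{theorem}

There is also a version that does not depend on how the constraints are written. The \emph{matroid} of a satisfiable $\phi$ is the one represented by the vectors $[x]$. For a Tseitin formula, it is the bond matroid of the graph. A matroid is \emph{regular} if it is representable over every field.

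\begin{corollary}\label{cor:reg}
Let $\mathcal M$ be a minor-closed class of regular matroids. The satisfiable conjunctions with matroid in $\mathcal M$ have GE-simulation formulas of polynomial size if and only if the bond matroid of some apex graph is not in $\mathcal M$.
\end{corollary}

\section{Parity Explanations and Prime Implicates}

The lower bounds above concern constraints added before the search. Parity explanations~\cite{SAT} add them during the search. We only need the explanation under the cut whose reason side consists of the input vertices. For a vertex $v$ of a UP-derivation, it is the sum $\Expl(v)$ of the assumed literals, each taken once for every path from it to $v$. The constraint that can be \emph{learned} at $v$ is $\Expl(v)+L(v)$. It equals the corresponding sum of the input constraints.

In this section, a \emph{target} of $\phi$ is $\F\equiv\T$ if $\phi$ is unsatisfiable, and any prime implicate otherwise. The following extends~\cite[Thm.~3]{LJN} to any number of occurrences.

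\begin{theorem}\label{thm:pexp}
Let $E$ be a target of a conjunction $\phi$, and let $\tau$ be a total assignment falsifying $E$. There is a UP-derivation with $O(\size{\phi})$ vertices, assuming only literals of $\tau$, in which $E$ can be learned at a conflict.
\end{theorem}

This derivation is nondeterministic, and it may both assume and derive a value for the same variable. A solver instead assigns each variable once and propagates greedily. It can still obtain $E$ by learning, in effect performing forward elimination.

Fix an order of the variables in which those of $E$ come first. A \emph{round} starts with nothing assigned. It alternates between exhaustive unit propagation and assuming the literal of $\tau$ on the first unassigned variable. It stops at the first conflict, or as soon as propagation assigns a variable of $E$. The constraint learned at that vertex is kept for all later rounds.

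\begin{theorem}\label{thm:greedy}
Let $\phi$, $E$ and $\tau$ be as in Theorem~\ref{thm:pexp}, and let $r$ be the rank of the coefficient matrix of $\phi$. For any order of the propagation steps, $E$ is learned within $r+1$ rounds.
\end{theorem}

\section{Conclusions}

We have extended the polynomial simulation of Gauss-Jordan elimination by unit propagation to instances whose augmented graph excludes a fixed apex minor, and shown that no other minor-closed class admits one. We have also shown that parity explanations need no bound on occurrences. The degree in Theorem~\ref{thm:main} depends on the constants of the structure theorem, so we do not expect the general translation to be practical. Theorems~\ref{thm:four} and~\ref{thm:grid} concern added xor-constraints only, and we leave open whether Theorem~\ref{thm:grid} extends to all CNF encodings.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:alias}}

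For a model $\tau$ of $\phi$, give $y_{[T]}$ the value $\bigoplus_{x\in T}(\tau(x)\oplus\sigma(x))$. This value depends only on $[T]$ and is linear in it, so A1--A3 are satisfied.

Suppose that $\phi\wedge\alpha$ is satisfiable and implies a literal on an unassumed variable $x$. Then some zero set $C$ consists of $x$ and assumed variables. Root its layout at $x$, and consider the displayed sets $T$ not containing $x$, from the leaves upwards. Unit propagation assigns each $y_{[T]}$. At a leaf this follows from A1 or A2. At a node whose children have vectors $a$ and $b$, either $a+b\in\{0,a,b\}$ or A3 applies. Since $[C\setminus\{x\}]=[x]$, constraint A2 finally assigns $x$. The value is the implied one by soundness.

If $\phi\wedge\alpha$ is unsatisfiable, take the first literal of $\alpha$ that contradicts $\phi$ and the earlier literals. Its negation is derived, which gives a conflict.

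No constraint of $\phi$ was used in these derivations. In particular, $\alias(\AL)$ alone rejects every non-model of $\phi$. Its constraints have at most three variables, so the claim about its clausal form follows. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

Both lower bounds are bottleneck counting arguments based on the next lemma. Let $\psi$ be a GE-simulation formula for a satisfiable $\phi$. A subset of $\vars(\phi)$ is a zero set of $\phi\wedge\psi$ exactly when it is one of $\phi$, so we may regard $\VV_\phi$ as a subspace of $\VV_{\phi\wedge\psi}$.

\begin{lemma}\label{lem:pairs}
There is a set $\Pi$ of at most $6\size{\phi\wedge\psi}$ pairs of vectors with the following property. Let $C$ be a zero set of $\phi$ and $x\in C$. Let $\mathcal N$ be a family of subsets of $C\setminus\{x\}$ that contains those of size at most one, but no $T$ with $[T]=[x]$. Then there are $T',T''\in\mathcal N$ with $([T'],[T''])\in\Pi$ and $T'\sd T''\notin\mathcal N$.
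\end{lemma}

\begin{proof}
For a constraint of $\phi\wedge\psi$ with variables $y_1,\dots,y_l$, put $\pi_j=[y_1]+\dots+[y_j]$, so that $\pi_0=\pi_l=0$. Each triple $(\pi_{j-1},[y_j],\pi_j)$ has sum zero. Let $\Pi$ contain the six ordered pairs from each of these triples.

Suppose that the conclusion fails, and let $N=\{[T]:T\in\mathcal N\}$. Whenever two entries of a triple are in $N$, so is the third. Assume the variables of $C\setminus\{x\}$ according to a model of $\phi$. We claim that every variable assigned by unit propagation has its vector in $N$. This holds for the assumptions. If $y_j$ is derived from a constraint, then by induction the other variables of that constraint have their vectors in $N$. Hence $\pi_0,\dots,\pi_{j-1}$ and $\pi_l,\dots,\pi_j$ are in $N$, and so is $[y_j]$. Unit propagation assigns $x$, so $[x]\in N$, a contradiction. \qed
\end{proof}

To prove the theorem, choose $h_1,\dots,h_n\in\GF^k$ with $10\le n=O(k)$ such that
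\begin{equation}\label{eq:bias}
\Bigl|\sum_{j=1}^n(-1)^{a\cdot h_j}\Bigr|\le n/20\qquad\text{for all } a\ne0 .
\end{equation}
Random vectors work, by Hoeffding's inequality and a union bound. The conjunction $\phi$ expresses
\[
\textstyle\sum_j x_{1,j}h_j=\sum_j x_{2,j}h_j=\sum_j x_{3,j}h_j
\]
through partial sums. For $1\le i\le3$, $1\le j\le n$ and $1\le r\le k$, it has the constraints $s_{i,0,r}\equiv\F$ and $s_{i,j,r}\oplus s_{i,j-1,r}\oplus h_{j,r}x_{i,j}\equiv\F$, where $s_{1,n,r}$, $s_{2,n,r}$ and $s_{3,n,r}$ are the same variable. Its size is $O(k^2)$. The bags
\[
\{x_{i,j},\ s_{i,j,1},\dots,s_{i,j,r},\ s_{i,j-1,r},\dots,s_{i,j-1,k}\}
\]
form three paths, which we join at a bag holding the $k$ shared variables. This is a tree decomposition of width $k+1$.

The zero sets consisting of $x$-variables are
\[
C(a_1,a_2,a_3)=\{x_{i,j}:a_i\cdot h_j=1\},\qquad a_1+a_2+a_3=0 .
\]
The $i$th \emph{leg} of a set $T$ of $x$-variables is $\{j:x_{i,j}\in T\}$. By~\eqref{eq:bias}, a non-empty zero set of this form has at least two legs of size at least $0.475n$. Call $T$ \emph{narrow} if two of its legs have size less than $n/5$. Two narrow sets with the same vector and the same two small legs differ by a zero set with two legs smaller than $0.4n$, so they are equal. Thus each vector belongs to at most three narrow sets.

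Apply Lemma~\ref{lem:pairs} to each of the $4^k-1$ non-empty sets $C=C(a_1,a_2,a_3)$, with any $x\in C$ and with the narrow subsets of $C\setminus\{x\}$ as $\mathcal N$. This is allowed: if $[T]=[x]$, then $T\cup\{x\}$ is a non-empty zero set, so $T$ is not narrow. We obtain a pair in $\Pi$ and a set $T'\sd T''\subseteq C$ with two legs of size at least $n/5$. The pair leaves at most nine possibilities for this set.

Let $J$ be one of these two legs, say the $i$th. Then $a_i\cdot h_j=1$ for all $j\in J$, which determines $a_i$ up to $J^\perp=\{a:a\cdot h_j=0\text{ for all }j\in J\}$. Character sums over a subspace are non-negative, so~\eqref{eq:bias} gives
\[
|J^\perp|\,\frac n5\le\sum_{j=1}^n\sum_{a\in J^\perp}(-1)^{a\cdot h_j}\le n+|J^\perp|\,\frac n{20}.
\]
As $|J^\perp|$ is a power of two, it is at most $4$. Two of the $a_i$ determine the third, so each pair serves at most $9\cdot16$ sets $C$. Hence $6\size{\phi\wedge\psi}\ge(4^k-1)/144$. \qed

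\subsection{Proof of Theorem~\ref{thm:main}}

We use two known results. First, graphs of bounded Euler genus and bounded radius have bounded treewidth~\cite{Epp}. The second is the case of apex graphs in~\cite[Thm.~12]{DT}, together with the algorithmic remark following it.

\begin{proposition}[from \cite{DT}]\label{prop:DT}
For every apex graph $H$ there is $m$ such that every $H$-minor-free graph is a clique-sum of pieces $G_t$ of the following form. There is a set $A$ of at most $m$ \emph{apices} such that $G_t-A$ is the union of a graph $G_0$, drawn on a surface of Euler genus at most $m$, and at most $m$ disjoint graphs called \emph{vortices}. Moreover:
\begin{itemize}
\item[S1:] Each vortex has a path decomposition $X_1,\dots,X_p$ with $|X_i|\le m$ and meets $G_0$ exactly in distinct \emph{boundary vertices} $u_i\in X_i$. These lie in this order on the boundary of a disc that otherwise avoids $G_0$. The discs are disjoint.
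\item[S2:] Every triangle of $G_0$ bounds a face that is an open disc.
\item[S3:] Every neighbor in $G_t$ of an apex is an apex or a vortex vertex.
\end{itemize}
The decomposition can be found in polynomial time.
\end{proposition}

Being a clique-sum means here that the sets $V(G_t)$ are the bags of a tree decomposition, that the intersection of adjacent bags is a clique in both pieces, and that every edge with both ends in $V(G_t)$ belongs to $G_t$.

We first convert the pieces to a more convenient form. Fix a graph $G$ and a vertex $z$. Let $\mathcal P$ be a partition of $E(G)$ into \emph{blocks}, some of which may be empty. A \emph{$k$-map} of $\mathcal P$ is a graph $\Gamma$ of Euler genus at most $k$ whose vertices, called \emph{nodes}, include the blocks and a \emph{root}. Each edge $e$ of $\Gamma$ has a label $\lambda(e)\subseteq V(G)$ of size at most $k$. The edge is \emph{heavy} if $|\lambda(e)|\ge2$ or $\lambda(e)$ contains a neighbor of $z$ in $G$. We require:
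\begin{itemize}
\item[M1:] For each $v\in V(G)$, any two blocks with $v$ in their boundary $\partial$ are joined by a path all of whose labels contain $v$.
\item[M2:] Each node is incident with at most $k$ edges with a non-empty label.
\item[M3:] Every node of degree more than three, and every end of a heavy edge, is within distance $k$ of the root.
\end{itemize}
If the edges of $G$ are placed on distinct leaves of a tree, then the branches at an inner vertex of the tree define a partition of $E(G)$.

\begin{lemma}\label{lem:maps}
For every apex graph $H$ there is $k$ such that, given an $H$-minor-free graph $G$ and $z\in V(G)$, one can construct in polynomial time such a tree, together with a $k$-map of the partition at each inner vertex.
\end{lemma}

\begin{proof}
Throughout, ``bounded'' means bounded in terms of $H$. Take the tree of Proposition~\ref{prop:DT}, and attach each edge of $G$ as a leaf to a piece containing it. Consider a piece $G_t$. Each block $P$ at $t$ has $\partial P\subseteq Q(P)$ for a clique $Q(P)$ of $G_t$, namely an edge or the intersection with an adjacent bag.

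If $G_0$ contains $K_4$, then by S2 its four triangles bound faces that make up the whole surface. Then $G_0=K_4$ and $G_t$ has bounded size, and we declare all its vertices to be apices. So we may assume that $G_0$ contains no $K_4$.

Let $W$ be the set of apices and vortex vertices. Let $N$ be the set of boundary vertices and their neighbors in $G_0$. By S3, every edge of $G_t$ with an end outside $W$ belongs to $G_0$. Every subgraph of $G_t$ has bounded average degree. Hence we can order $V(G_t)$ so that each vertex has a bounded number of later neighbors. Let $N^+[u]$ consist of $u$ and its later neighbors.

\medskip\noindent\emph{Merging blocks.}
We give each block a \emph{key}. If $Q(P)$ avoids $W$, the key is $Q(P)$ itself. It is then empty, or a vertex, an edge or a facial triangle of $G_0$. Otherwise the key is the first vertex $u$ of $Q(P)$. In this case $u\in W\cup N$ and $Q(P)\subseteq N^+[u]$.

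For each key, collect its branches under a new tree vertex adjacent to $t$. At the new vertex, the boundaries of all blocks lie in one set of bounded size. A map is given by a path through the blocks, labeled with this set, and a root joined to all blocks by edges with empty labels. It remains to treat $t$, which now has at most one block for each key. The boundary of that block lies in $Q$ for a key $Q$, and in $N^+[u]$ for a key $u$. Edges for which no label is given below have the empty label.

\medskip\noindent\emph{The surface part.}
Subdivide each edge of $G_0$ by a node. For each triangle avoiding $W$, put a node in its face and join it to the three corners; this face contains no vortex disc. Attach a pendant node $c_v$ to each $v\in V(G_0)$, inside the vortex disc if $v$ is a boundary vertex. Each edge so far has one end $v\in V(G_0)$, and we label it $\{v\}$.

Next replace each $v\in V(G_0)$ by a small cycle labeled $\{v\}$, attaching the edges at $v$ to distinct nodes in their cyclic order. If $v\in N$, or $v$ is $z$ or a neighbor of $z$ in $G$, then put a \emph{center} $o_v$ inside this cycle and join it to all its nodes.

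\medskip\noindent\emph{The vortices.}
Concatenate the path decompositions of the vortices and add $A$ to every bag. By repeating bags and appending copies of $A$, we obtain a sequence $X_1,\dots,X_{|W|}$ in which each $u\in W$ has its own position, whose bag contains $u$. The boundary vertices keep their order. Create a node $c_u$ for each $u\in W\setminus V(G_0)$, and join all $c_u$ with $u\in W$ into a path $R$ in the order of their positions.

For $u\in W$, let $Y(u)$ consist of $u$ and those $v\in N^+[u]$ with $uv\notin E(G_0)$. Every vertex of $Y(u)$ shares a bag with $u$. Therefore each vertex occurs in consecutive members of the sequence $X'_i=\bigcup_{u\in X_i}Y(u)$. Label the edge of $R$ between positions $i$ and $i+1$ with $X_i'$, which has bounded size.

Draw the segment of $R$ belonging to a vortex in its disc, and the segment belonging to $A$ in a new empty disc. In each disc, add a node adjacent to the whole segment, and join this node to a new root. Also join the root to $o_z$ if $z\in V(G_0)$. If $z\notin V(G_t)$, join it to $o_v$ for each neighbor $v\in V(G_0)$ of $z$. There are boundedly many such $v$, since they all lie in the clique separating $t$ from the pieces containing $z$. Only the edges at the root and those between segments remain undrawn. Each costs at most one handle, so the genus is bounded.

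\medskip\noindent\emph{Placing the blocks.}
A block with key $Q$ is identified with the pendant, subdividing or face node of $Q$, or with a new isolated node if $Q=\emptyset$. A block with key $u\in W\setminus V(G_0)$ is identified with $c_u$; here $N^+[u]=Y(u)$. A block with key $u\in N$ is identified with $o_u$. In the last case, we add each $v\in N^+[u]$ to the labels along a path of length at most two from $o_u$. The path ends on the cycle of $u$ if $v=u$, at the node subdividing $uv$ if $uv\in E(G_0)$, and at $c_u$ otherwise. In the third alternative, $u$ is a boundary vertex and $v\in Y(u)$.

Now M1 holds: the cycle of $v$ with its attached edges is connected by labels containing $v$, so is the interval of $v$ on $R$, and they meet at $c_v$ if both exist. Every block with $v$ in its boundary is connected to one of them. Condition M2 holds because $N^+[u]$ is bounded.

Each node mentioned in M3 is within distance two of the root or of a center. The centers of boundary vertices are within distance four of the root. Centers of vertices adjacent in $G_0$ are within distance four of each other, which takes care of $N$. Finally, let $v\in V(G_0)\setminus N$ be a neighbor of $z$. If $z\in V(G_t)$, then $vz\in E(G_0)$ and $o_z$ is adjacent to the root. Otherwise $o_v$ itself is adjacent to the root. Thus M3 holds. \qed
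\end{proof}

A \emph{flow} on $G$ is a map $w$ from $E(G)$ to a vector space over $\GF$ that sums to zero at every vertex. We write $w(F)=\sum_{e\in F}w(e)$. In the next lemma, the layout depends on $U$ but the set $B$ does not.

\begin{lemma}\label{lem:layout}
For every $k$ there is $b$ with the following property. Given a flow $w$ on $G$ and a $k$-map of $\mathcal P$, one can compute in polynomial time a set $B$ of vectors such that, for every $U\subseteq V(G)$, there is a layout of $\mathcal P$ in which the union $F$ of any displayed set of blocks satisfies:
\begin{itemize}
\item[(i)] $w(F\cap\delta(U))$ is a sum of at most $b$ elements of $B$;
\item[(ii)] $\partial F$ contains at most $b$ neighbors of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w(P,v)$ be the sum of $w$ over the edges of $P$ at $v$. It vanishes unless $v\in\partial P$. We have $\sum_Pw(P,v)=0$ since $w$ is a flow, and $\sum_vw(P,v)=0$ since each edge has two ends.

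For each $v$, use M1 to route the values $w(P,v)$ to one fixed block along paths whose labels contain $v$. This gives a map $\omega_v$ on $E(\Gamma)$, supported on the edges with $v\in\lambda(e)$, that sums to $w(P,v)$ at each block $P$ and to zero at all other nodes. Then $\omega=\sum_v\omega_v$ is a flow on $\Gamma$.

Embed the components of $\Gamma$ cellularly, with total Euler genus at most $k$. By Euler's formula, the facial walks span a subspace of codimension at most $k$ in the cycle space of $\Gamma$. Expand $\omega$ in terms of the facial walks and at most $k$ further cycles. We obtain a vector $p(f)$ for each face $f$ and a subspace $Z$ of dimension at most $k$ such that
\begin{equation}\label{eq:pot}
\omega(e)=p(f)+p(f')\pmod Z ,
\end{equation}
where $f$ and $f'$ are the faces on the two sides of $e$. Let $B$ consist of all $p(f)$, all $\omega_v(e)$, and a basis of $Z$.

\medskip\noindent\emph{The layout.}
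Fix $U$. Let $E_U$ be the set of non-heavy edges whose label is $\{v\}$ for some $v\in U$. In a facial walk that is not contained in $E_U$, call each maximal non-empty subwalk with edges in $E_U$ a \emph{run}. Let $K$ be the multigraph on the nodes of $\Gamma$ that has the heavy edges and, for each run, an edge joining its two ends.

The ends of runs are exactly the corners of faces that lie between an edge in $E_U$ and an edge outside $E_U$. By M2, the degrees in $K$ are thus at most $3k$. Each node has an even number of such corners. Let $X$ be the set of nodes within distance $k$ of the root in $\Gamma$. By M3, every node outside $X$ has degree zero or two in $K$.

The runs of a face occupy disjoint parts of its boundary walk, so their edges can be drawn inside the face without crossings. Hence $K\cup\Gamma[X]$ has Euler genus at most $k$. Apart from components that are cycles or single nodes, it is a subdivision of a multigraph on $X$ of radius at most $k$. By~\cite{Epp}, the treewidth of $K$ is less than a constant $t=t(k)$.

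Take a corresponding tree decomposition of $K$. By copying bags, we may assume that its tree has maximum degree three and that each node of $K$ has its own leaf, whose bag contains it. This is a layout of the nodes. An edge of $K$ leaving a displayed set has an end in the intersection of the two bags at the removed tree edge. So at most $d=3kt$ edges of $K$ leave any displayed set. We keep only the blocks in this layout.

\medskip\noindent\emph{The two bounds.}
Let $S$ be a displayed set of nodes and $F$ the union of its blocks. Then
\begin{align*}
w(F\cap\delta(U))&=\sum_{v\in U}\sum_{P\in S}w(P,v)=\sum_{e\in\delta_\Gamma(S)}\sum_{v\in U}\omega_v(e)\\
&=\sum_{e\in\delta_\Gamma(S)\cap E_U}\omega(e)\ +\sum_{\substack{e\in\delta_\Gamma(S)\\ e\text{ heavy}}}\ \sum_{v\in U\cap\lambda(e)}\omega_v(e).
\end{align*}
The second sum has at most $dk$ terms from $B$. In the first, substitute~\eqref{eq:pot}. The coefficient of $p(f)$ is the number of times the walk of $f$ traverses $\delta_\Gamma(S)\cap E_U$. A closed walk contained in $E_U$ contributes an even number. A run contributes an odd number exactly when it has precisely one end in $S$. Modulo $Z$, at most $d$ potentials therefore remain. This proves (i) with $b=dk+d+k$.

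If a neighbor $v$ of $z$ lies in $\partial F$, then it lies in the boundaries of a block in $S$ and of a block outside $S$. By M1, it belongs to the label of an edge in $\delta_\Gamma(S)$, and that edge is heavy. There are thus at most $dk$ such $v$. \qed
\end{proof}

We now prove the theorem. We may assume that $\phi$ is satisfiable. Let $G=\AG(\phi)$. Give each edge between a variable $x$ and a constraint the value $[x]$. Give an edge $xz$ the value $[x]$ if $x$ occurs an odd number of times, and $0$ otherwise. These values sum to zero at every vertex other than $z$, and hence also at $z$. So they define a flow $w$.

Take the tree of Lemma~\ref{lem:maps}, and let $B$ be the union of the sets given by Lemma~\ref{lem:layout} for its inner vertices. Let $\AL$ consist of all sums of at most $2b$ vectors from $B\cup\{[x]:x\in\vars(\phi)\}$. This set is computable in polynomial time. By Lemma~\ref{lem:alias}, it remains to show that it is sufficient.

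Let $C$ be the variable set of the sum of a set $U_0$ of constraints. Let $U$ consist of $U_0$ and the variables that have exactly two occurrences, both in $U_0$. Replace each inner vertex of the tree by its layout for $U$. The result is a layout of $E(G)$ in which every displayed set $F$ satisfies (i) and (ii).

For a variable $x\notin U$, let $E_x$ be the set of edges from $x$ to $U_0$. These sets partition $\delta(U)$, and $C$ consists of the $x\notin U$ for which $|E_x|$ is odd. Place each $x\in C$ on the leaf of one edge of $E_x$, and leave all other leaves empty. In this layout of $C$, let $C_F$ be the displayed set corresponding to $F$. We have
\[
w(F\cap\delta(U))=\sum_{x\notin U}|E_x\cap F|\,[x].
\]
The coefficient of $[x]$ agrees modulo two with that in $[C_F]=\sum_{x\in C_F}[x]$, unless $E_x$ has edges both in and outside $F$. In that case $x\in\partial F$. Moreover $x$ occurs at least three times, because $|E_x|\ge2$ and $x\notin U$, so $x$ is a neighbor of $z$. By (ii), there are at most $b$ such variables. With (i), this gives $[C_F]\in\AL$.

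For the last claim, let $\phi'$ be obtained by erasing a set $X_0$ of $q$ variables; we may take all its parities to be $\F$. Then $\VV_{\phi'}$ is the quotient of $\VV_\phi$ by the span of $\{[x]:x\in X_0\}$. If $C$ is a zero set of $\phi$, then $C\setminus X_0$ is one of $\phi'$, and the elements of $C\cap X_0$ can be inserted anywhere in its layout. So the preimage of a sufficient set for $\phi'$ is sufficient for $\phi$, and it is at most $2^q$ times as large. \qed

\subsection{Proof of Theorem~\ref{thm:grid}}

Let $n$ be large. The zero sets are the cuts $\delta(Y)$ of $H_n$, where $Y$ is a set of grid vertices. For a set $T$ of edges, let $Y(T)$ be the set of grid vertices whose edge to the apex lies in $T$, and let $J(T)=T\sd\delta(Y(T))$. Both maps are linear, and $J$ vanishes on zero sets. Thus $J(T)$ depends only on $[T]$.

\medskip\noindent\emph{A random zero set.}
Distances in the grid are measured in the maximum norm. A grid edge is \emph{inner} if neither end is on the border. Mark each inner edge independently with probability $1/2$. A marked edge is a \emph{hole} if no other marked edge is within distance two of it. Each inner edge is a hole with probability at least an absolute constant $p>0$. These events are mutually independent for edges at pairwise distance at least six.

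Let $R$ be the set of grid vertices that are not ends of holes. The ten vertices surrounding a hole form a cycle in $R$, and these cycles are disjoint. In particular, $R$ is connected. Let $C=\delta(R)$, and let $x\in C$ be the edge from a corner of the grid to the apex.

The \emph{core} is the subgrid $\{4,\dots,n-3\}^2$, with side $m=n-6$. Define a map $\rho$ from the core to $R$ that fixes the vertices in $R$ and sends each end of a hole to a neighbor on the surrounding cycle. Its fibers have size at most three. For every core edge $uv$, the vertices $\rho(u)$ and $\rho(v)$ are joined in $R$ by a path of inner edges within distance two of $uv$. This path is either $uv$ itself or a part of a surrounding cycle.

\medskip\noindent\emph{A balanced subset.}
Put $\mu(T)=|\rho^{-1}(Y(T))|$, so that $\mu(T'\sd T'')\le\mu(T')+\mu(T'')$. Let $\mathcal N$ consist of the sets $T\subseteq C\setminus\{x\}$ with $\mu(T)<m^2/3$. It contains the sets of size at most one. If $T\subseteq C\setminus\{x\}$ and $[T]=[x]$, then $T\cup\{x\}=\delta(Y)$ for a non-empty $Y\subseteq R$ with no edge to $R\setminus Y$. Hence $Y=R$ and $\mu(T)=m^2$. Lemma~\ref{lem:pairs} therefore gives $T\subseteq C$ with
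\[
m^2/3\le\mu(T)<2m^2/3
\]
whose vector lies in a fixed set of at most $6\size{\phi\wedge\psi}$ vectors.

At least $m/3$ core edges have exactly one end in $\rho^{-1}(Y(T))$. Indeed, if fewer than $m/3$ rows contain such an edge, then some row lies inside this set and some row outside it, so every column contains one. Within distance two of each such edge, there is an inner edge with both ends in $R$ and exactly one end in $Y(T)$. It belongs to $\delta(Y(T))$ but not to $C$, and so to $J(T)$. Hence $J(T)$ contains at least $\varepsilon n$ inner edges at pairwise distance at least six, for an absolute constant $\varepsilon>0$.

On the other hand, $J(T)$ contains no hole, since both ends of a hole are outside $R\supseteq Y(T)$. For a fixed vector whose set $J$ contains $\varepsilon n$ edges as above, this has probability at most $(1-p)^{\varepsilon n}$. Every outcome is accounted for by some vector in the fixed set, so $6\size{\phi\wedge\psi}(1-p)^{\varepsilon n}\ge1$. \qed

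\subsection{Proof of Theorem~\ref{thm:dich}}

Assume (a). Then (b) and (c) follow from Theorem~\ref{thm:main}. Every apex graph is a minor of an apex grid, so the graphs in $\mathcal G$ exclude some $H_n$ with $n\ge2$. The augmented graph of a Tseitin formula of $G$ is a subdivision of $G$ together with an isolated vertex. As $H_n$ has minimum degree three, this graph also excludes $H_n$. This gives (d).

Now assume that $\mathcal G$ contains all apex graphs. Then (d) fails by Theorem~\ref{thm:grid}. In a satisfiable Tseitin formula of $H_n$, the constraint of the apex is the sum of the others. Removing it leaves an equivalent conjunction, to which the same lower bound applies. Its constraint graph is planar, so its augmented graph is an apex graph, and (b) fails.

For (c), we use the fact that no polynomial bounds the size of arc-consistent CNF encodings of all conjunctions of xor-constraints~\cite[Thm.~11.2]{GK}. Given any $\phi$, draw its constraint graph in the plane with $O(\size{\phi}^2)$ simple crossings. Replace each crossing by the standard gadget
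\[
(a\oplus b\oplus s\equiv\F)\wedge(s\oplus b\oplus a'\equiv\F)\wedge(s\oplus a\oplus b'\equiv\F)
\]
on new variables. It forces $a'=a$ and $b'=b$, and its constraint graph is planar with $a,b,a',b'$ in this order on the outer face. Along an edge from a variable $x$ to a constraint $D$, connect $x$ and the successive gadgets by binary equality constraints, and replace $x$ in $D$ by the last copy.

The resulting conjunction $\phi'$ has polynomial size and a planar constraint graph, so $\AG(\phi')\in\mathcal G$. Its models project onto those of $\phi$, so an arc-consistent encoding of $\phi'$ is also one of $\phi$. Hence (c) fails. \qed

\subsection{Proof of Corollary~\ref{cor:reg}}

Necessity follows from Theorem~\ref{thm:grid}. For sufficiency, note that the zero sets depend only on the matroid $M$. Let $s(M)$ be the least size of a sufficient set.

By Seymour's theorem~\cite{Sey}, a regular matroid is built by 1-, 2- and 3-sums from matroids isomorphic to minors of it, each of which is graphic, a bond matroid, or the ten-element matroid $R_{10}$. In such a sum $M$ of $M_1$ and $M_2$, both summands are smaller than $M$. They share a set $S$ that is empty, a single element, or a three-element circuit of both. The zero sets of $M$ are the sets $C_1\sd C_2$, where $C_i$ is a zero set of $M_i$ and $C_1\cap S=C_2\cap S$. The summands together have at most six more elements than $M$, so by induction the number of pieces is linear.

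We claim that $s(M)\le s(M_1)+s(M_2)$. By adding the circuit $S$ to both $C_i$ if necessary, we may assume $|C_i\cap S|\le1$. Join the layouts of $C_1$ and $C_2$ by an edge, at the leaves of their common element if there is one, and remove that element. Every displayed set then has the same vector as a displayed subset of $C_1$ or $C_2$ that avoids $S$, or has vector zero. The vector of such a subset in $M$ is determined by its vector in $M_i$, because zero sets of $M_i$ avoiding $S$ are zero sets of $M$. The claim follows.

For graphic pieces, $s$ is at most quadratic by Example~\ref{ex:cycles}, and for $R_{10}$ it is constant. Suppose that the bond matroid of an apex graph $H$ is not in $\mathcal M$. Then each remaining piece is the bond matroid of an $H$-minor-free multigraph. Loops lie in no zero set and cost one vector each. For the rest, $s$ is polynomial by the proofs of Theorems~\ref{thm:main} and~\ref{thm:dich}(d). Lemma~\ref{lem:alias} completes the proof. \qed

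\subsection{Proof of Theorem~\ref{thm:pexp}}

As in~\cite{LJN}, we propagate along a spanning tree of constraints. The new step is to find one whose edges use distinct variables.

Let $S=\{D_0,\dots,D_m\}$ be a minimal set of constraints with sum $E$. No non-empty proper subset of $S$ has a sum $E'$ with $\vars(E')\subseteq\vars(E)$. Otherwise $E'$ would be $E$ or $\F\equiv\F$, because $E$ is a target, and this subset or its complement would contradict minimality.

The rows of $D_1,\dots,D_m$ are thus linearly independent on the variables outside $E$. Choose a non-singular $m\times m$ submatrix on these variables and a non-zero term of its determinant. This gives distinct variables $y_1,\dots,y_m\notin\vars(E)$ with independent columns and with $y_i\in\vars(D_i)$.

Draw an arc from $j$ to $i$ whenever $j\ne i$ and $y_i\in\vars(D_j)$. Let $I$ be the set of indices not reachable from $0$. For $i\in I$, the variable $y_i$ occurs only in constraints $D_j$ with $j\in I$. It does so an even number of times, since $y_i\notin\vars(E)$. If $I$ were non-empty, we would have $|I|$ independent vectors of even weight in $\GF^I$, which is impossible. So the arcs contain a spanning tree directed away from $0$.

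Process this tree from the leaves upwards. In $D_j$, eliminate $y_i$ for each child $i$ by the literal already derived from $D_i$. Eliminate all other variables except $y_j$ by assumptions from $\tau$. For $j\ge1$ this derives a literal on $y_j$, and for $j=0$ a vertex $v$ whose label has no variables. There is at most one step for each variable occurrence.

Every $D_j$ has exactly one path to $v$, so $\Expl(v)+L(v)=E$. The assignment $\tau$ satisfies $\Expl(v)$ and falsifies $E$. Hence it falsifies $L(v)$, and $v$ is a conflict. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}

Every learned constraint is a sum of constraints of $\phi$. Suppose that a round stops because propagation assigns $x\in\vars(E)$. Since $x$ was unassigned until then, all assumptions of the round are on variables of $E$. The learned constraint contains $x$ and only variables of $E$, so it equals the prime implicate $E$.

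Any other round ends in a conflict, since otherwise it would produce a model of $\phi$ agreeing with $\tau$ on $\vars(E)$. Its learned constraint is falsified by $\tau$ and contains only variables assumed in that round. If it has no variables, then $\phi$ is unsatisfiable and the constraint is $E$. Otherwise, let $y$ be its last variable in the fixed order. In later rounds, propagation assigns $y$ at the latest when all earlier variables are assigned, so $y$ is never assumed again.

The constraints learned in rounds of this last kind therefore have distinct last variables. Their coefficient vectors are linearly independent, so there are at most $r$ such rounds. \qed

\end{document}
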